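# AN ORDER BARRIER FOR THE DISCRETIZATION OF VECTOR CONTROLS IN NONCONVEX PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the controls of a semilinear parabolic problem on the unit cube can be discretized, if relaxed limits of discrete extremals are to remain weakly extremal. The controls are vector valued and box constrained. Each component is discretized in space by an arbitrary symmetric convex set of dimension $h^{-d}$ containing the constant controls. Suppose that these sets approximate smooth functions of frequency $\omega$ with error at most $c\omega h$, with $c$ a small constant. If $1\le\omega\le h^{-k/(k+1)}$ and $h$ decreases geometrically, we construct a problem with $2kd+2$ controls having discrete local minimizers that violate the weak minimum principle by at least $c\omega h$. Discontinuous piecewise linear controls with constrained slopes attain this order. If $\omega=\varepsilon/h$, one smooth problem with $O(\varepsilon^{-d})$ controls has discrete local minimizers none of whose relaxed limits is weakly extremal. Hence no sequence of linear control spaces both preserves weak extremality for all problems and approximates every $C^s$ function, $s\ge2$, with error $O(h^s)$. For linear spaces whose $L^2$-projections are uniformly bounded in $L^\infty$, the best $C^s$ approximation error compatible with a small violation $\kappa\ge h$ has exact order $h^s\kappa^{1-s}$. The upper bounds assume a time step $O(h)$.

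**Key Words.** Optimal control, parabolic systems, relaxed controls, discrete extremals, lower bounds, order barrier, slope constraints.

## 1. Introduction

We consider distributed control problems for a semilinear heat equation, with a Hamiltonian that need not be convex in the control. Discrete controls may then oscillate, and their limits have to be taken among relaxed controls (Young measures). Since descent methods compute extremal rather than optimal controls, a discretization should carry the necessary conditions for optimality to the limit. Chryssoverghi [2, Theorem 4.2(ii)] obtained such a result for discontinuous piecewise linear controls with constrained slopes: relaxed accumulation points of discrete extremals satisfy a weak relaxed minimum principle. We call a discretization with this property *consistent*. The purpose of this paper is to determine whether other discrete controls can give more accuracy, a smaller violation of this principle, or freedom from slope constraints.

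We work on the unit cube, with box constraints. Each component of the control may be discretized in space by any symmetric convex set that contains the constant controls, and we write its dimension as $h^{-d}$. No mesh or polynomial structure is assumed. Piecewise constants approximate functions of frequency $\omega$ with an error of order $\omega h$, and we examine the sets that improve on this by a sufficiently large fixed factor. For $\omega\le h^{-k/(k+1)}$ and geometric refinement, we prove that some problem with $2kd+2$ controls has discrete local minimizers whose residual in the minimum principle is at least $c\omega h$. The controls of [2], with slope bound proportional to $\omega$ and time step $O(h)$, have residual $O(\omega h)$. They are therefore of optimal order among all these discretizations. For $\omega=\varepsilon/h$, we prove that consistency is lost on a fixed smooth problem with $O(\varepsilon^{-d})$ controls. Thus a consistent discretization can be of second order up to any prescribed frequency $o(1/h)$, and no further.

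We then consider linear spaces, with no constraint other than the box. They cannot be consistent and have the usual error $O(h^s)$ on $C^s$, for any $s\ge2$. If their $L^2$-projections are uniformly bounded in $L^\infty$, one cubic problem with three controls shows that a small residual $\kappa\ge h$ forces an error of at least $ch^s\kappa^{1-s}$, and we construct spaces attaining this order.

All the lower bounds are worst case results for vector controls. The local minimizers that we construct need not be isolated. We make no claim for scalar controls, for convex Hamiltonians, or for the iterates of the progressively refining method of [2].

Our residual is the gap function of the conditional gradient method, an optimality function in the sense of Polak [10]. Li and Milz [8] proved discretization error estimates for such functions and examined their sharpness on examples. They assume that the gradients at all discrete controls are bounded in a compactly embedded space, which fails for the problems constructed here. D. and G. Wachsmuth [13] showed that high order controls with bounds imposed on their coefficients can have infeasible limits; our controls are always feasible. These works do not give lower bounds over all discretizations. Our barrier, and its avoidance by limiting slopes, is analogous to Godunov's theorem [5] for monotone difference schemes. The proofs borrow from the theory of widths the use of disjoint bumps and of Borsuk's theorem (see [9], [12]), and use a parametrization due to Hobby and Rice [7]. Commutators of projections with multiplications were used in [1], [6] to obtain convergence results; here they give a lower bound. For widths under other constraints see [4], and for relaxed controls and their approximation see [3], [11], [14].

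## 2. The continuous optimal control problem

Let $\Omega=(0,1)^d$, $I=(0,1)$, $Q=\Omega\times I$, $V=H_0^1(\Omega)$ and $U=[-1,1]^m$. We refer to $m$ as the number of controls. The problem is to minimize
$$G(w)=\int_Q g(x,t,y,w)\,dxdt$$
over the measurable functions $w:Q\to U$, where
$$y_t-\Delta y=f(x,t,y,w)\ \text{ in } Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(0)=y^0\in V.$$
We call the problem *regular* if $f,g$ are of class $C^1$ and if, on $\bar Q\times\mathbb R\times U$, the derivatives $f_y,f_w,g_w$ are bounded, $|g_y|\le C(1+|y|)$, and $f_w,g_w$ are Lipschitz continuous. Regular problems are special cases of those in [2], without state constraints. The Hamiltonian is $H=zf+g$, and the adjoint state solves
$$-z_t-\Delta z=zf_y+g_y\ \text{ in } Q,\qquad z=0\ \text{ on }\partial\Omega\times I,\qquad z(1)=0.$$
We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms of vectors, $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty$.

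Let $R$ be the set of *relaxed controls*, i.e. of weakly measurable families $r(x,t)$ of probability measures on $U$. It is compact and metrizable for the weak star topology of $L^1(Q,C(U))^*$, and contains the classical controls as families of Dirac measures (see [14]). The state $y_r$ and the adjoint $z_r$ are the unique solutions of the above equations with right-hand sides averaged with respect to $r$. Following [2], $r$ is called *weakly extremal* if
$$\int_Q\int_U H_w(x,t,y_r,z_r,w)\cdot[\phi(x,t,w)-w]\,r(x,t)(dw)\,dxdt\ge0 \tag{2.1}$$
for every Carathéodory function $\phi:Q\times U\to U$. For $\zeta\in\mathbb R^m$ and $w\in U$, set
$$\theta(\zeta,w)=\max_{w'\in U}\zeta\cdot(w-w')=\zeta\cdot w+|\zeta|_1\ge0,$$
and define the *residual*
$$\Theta(r)=\int_Q\int_U\theta\big(H_w(x,t,y_r,z_r,w),w\big)\,r(x,t)(dw)\,dxdt .$$

**Lemma 2.1.** *A relaxed control $r$ is weakly extremal if and only if $\Theta(r)=0$.*

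*Proof.* The left-hand side of (2.1) is at least $-\Theta(r)$. For $\phi=-\tanh(jH_w)$, taken componentwise, it tends to $-\Theta(r)$ as $j\to\infty$, by dominated convergence. $\square$

## 3. The discrete optimal control problems

A *spatial set* is a finite dimensional compact convex set $S\subset L^\infty(\Omega)$ such that
$$S=-S,\qquad 1\in S,\qquad \|v\|_\infty\le1\quad\forall v\in S.$$
We associate with it
$$X=\operatorname{span}S,\qquad N=\dim X,\qquad h=N^{-1/d}.$$
For finite elements of fixed degree on quasi-uniform meshes, $h$ is comparable to the mesh size. We fix an integer $s\ge2$ and define, for $\omega\ge1$, the functions of *frequency* $\omega$ and their approximation error by
$$B_\omega=\{\varphi\in C^s(\bar\Omega):\ \|\partial^\gamma\varphi\|_\infty\le\tfrac12\omega^{|\gamma|}\text{ for all multi-indices of order }|\gamma|\le s\},$$
$$E(S,\omega)=\sup_{\varphi\in B_\omega}\min_{v\in S}\|\varphi-v\|_\infty .$$

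Let $(S^n)$ be a sequence of spatial sets with $h_n\to0$. Divide $\bar I$ into an even number of intervals $I_j$ of length $\Delta t=\Delta t^n\to0$, with midpoints $\bar t_j$, and fix $c_t\ge0$. The set $W^n$ of *discrete controls* consists of the functions $w$ that are affine in $t$ on each double interval $I_{2i-1}\cup I_{2i}$ and satisfy there
$$w(\cdot,t)\in(S^n)^m,\qquad|\partial_tw|\le c_t.$$
The choice of $S^n$ made in [2] is recalled in Example (a) of Section 6.

The remaining part of the discretization is that of [2]. Let $V^n\subset V$ be spaces of continuous piecewise linear functions on regular triangulations whose mesh sizes tend to zero. With $\bar w_j=w(\cdot,\bar t_j)$, $\bar y_j=(y_{j-1}+y_j)/2$, and similarly for $\bar z_j$, the discrete state and adjoint $y_j,z_j\in V^n$ satisfy, for every $v\in V^n$,
$$\frac1{\Delta t}(y_j-y_{j-1},v)+(\nabla\bar y_j,\nabla v)=(f(\bar t_j,\bar y_j,\bar w_j),v),$$
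$$-\frac1{\Delta t}(z_j-z_{j-1},v)+(\nabla\bar z_j,\nabla v)=(H_y(\bar t_j,\bar y_j,\bar z_j,\bar w_j),v).$$
Here $y_0$ is the $V$-projection of $y^0$ and the final value of $z$ is zero. We suppose that $\Delta t$ is small enough, depending on $f$, for unique solvability and for the discrete Gronwall inequality. Denote by $\bar t,\bar y,\bar z,\bar w$ the corresponding step functions of $t$, and set
$$G^n(w)=\int_Q g(x,\bar t,\bar y,\bar w)\,dxdt,\qquad\zeta=H_w(x,\bar t,\bar y,\bar z,\bar w).$$
A control $w\in W^n$ is *extremal* if
$$\int_Q\zeta\cdot(\bar w'-\bar w)\,dxdt\ge0\qquad\forall w'\in W^n. \tag{3.1}$$
This integral is the directional derivative of $G^n$ (cf. [2, Lemma 3.2]), so every local minimizer of $G^n$ on $W^n$ is extremal. The *residual* of a discrete control is
$$\Theta^n(w)=\int_Q\theta(\zeta,\bar w)\,dxdt .$$
It measures by how much (3.1) fails when $\bar w'$ is replaced by an arbitrary classical control.

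**Lemma 3.1.** *(Stability) For every regular problem there is a constant $C$ such that, for all $n$ and $w\in W^n$,*
$$\max_j\big(\|\nabla y_j\|^2+\|\nabla z_j\|^2\big)+\frac1{\Delta t}\sum_j\big(\|y_j-y_{j-1}\|^2+\|z_j-z_{j-1}\|^2\big)\le C.$$

*Proof.* Taking $v=\bar y_j$ gives
$$\|y_j\|^2-\|y_{j-1}\|^2\le C\Delta t\,(1+\|y_j\|^2+\|y_{j-1}\|^2).$$
By Gronwall's inequality the $y_j$, and hence the right-hand sides $f_j$, are bounded in $L^2(\Omega)$. Taking $v=y_j-y_{j-1}$ gives
$$\frac1{\Delta t}\|y_j-y_{j-1}\|^2+\|\nabla y_j\|^2-\|\nabla y_{j-1}\|^2\le\Delta t\,\|f_j\|^2,$$
and we sum over $j$. Since $|H_y|\le C(1+|y|+|z|)$, the same two steps, backward in time, apply to $z$. $\square$

**Lemma 3.2.** *For a regular problem, if $w^n\in W^n$ and $w^n\to r$ in $R$, then $\Theta^n(w^n)\to\Theta(r)$.*

*Proof.* Since $|w^n-\bar w^n|\le c_t\Delta t^n$, we also have $\bar w^n\to r$. We use the following standard consequence of Vitali's theorem: if vector functions $\eta^n$ converge to $\eta$ in $L^2(Q)$, and $\Phi$ is continuous with $|\Phi|\le C(1+|\eta|^2)$, then
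$$\int_Q\Phi(x,t,\eta^n,\bar w^n)\,dxdt\to\int_Q\int_U\Phi(x,t,\eta,w)\,r(dw)\,dxdt. \tag{3.2}$$
By Lemma 3.1, the linear interpolants in time of the discrete states and adjoints are bounded in $H^1(Q)$, and they differ from $\bar y^n,\bar z^n$ by $O(\Delta t^n)$ in $L^2(Q)$. Every subsequence therefore has a further subsequence along which the interpolants converge weakly in $H^1(Q)$, while $\bar y^n,\bar z^n$ converge to the same limits strongly in $L^2(Q)$ and weakly in $L^2(I,V)$.

Test the two schemes with $\psi(t)v^n$, where $\psi$ is smooth and $v^n\in V^n$ converges in $V$ to a function of $C_0^\infty(\Omega)$. By (3.2) we can pass to the limit, and by uniqueness the limits are $y_r$ and $z_r$. It remains to apply (3.2) with $\eta^n=(\bar t^n,\bar y^n,\bar z^n)$ and $\Phi=\theta(H_w,w)$. $\square$

We say that $(S^n)$ is *consistent* if, for every regular problem with any number of controls, every relaxed accumulation point of every sequence of discrete extremals is weakly extremal. By Lemmas 2.1 and 3.2 and the compactness of $R$, this means that $\Theta^n(w^n)\to0$ for all such sequences. The next theorem is a quantitative form of the argument of [2]. It will be used to show that our lower bounds are sharp.

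**Theorem 3.1.** *Suppose that, for each $n$, $\Omega$ is partitioned into finitely many convex cells of diameter at most $\kappa_n$, with cellwise averaging operator $\Pi_0$, and that*

*(i) $\|v-\Pi_0v\|_\infty\le\kappa_n$ for every $v\in S^n$;*

*(ii) every cellwise constant $v$ with $\|v\|_\infty\le1$ is within distance $\kappa_n$ of $S^n$ in $L^\infty$.*

*Then, for every regular problem, there is a constant $C$ such that all discrete extremals satisfy $\Theta^n(w)\le C(\kappa_n+\Delta t^n)$.*

*Proof.* Set $\delta=\kappa_n+\Delta t^n$, and let $\mathcal M$ denote averaging over the products of a cell and a double interval. The functions $x,\bar t,\bar w$ differ from their averages by at most $C\delta$ uniformly. By Lemma 3.1 and the Poincaré inequality on convex sets, $\bar y,\bar z$ differ from their averages by at most $C\delta$ in $L^2(Q)$. Let
$$\zeta^0=H_w(\mathcal Mx,\mathcal M\bar t,\mathcal M\bar y,\mathcal M\bar z,\mathcal M\bar w).$$
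Since $H_w=zf_w+g_w$, we have
$$|\zeta-\zeta^0|_1\le C|\bar z-\mathcal M\bar z|+C(1+|\bar z|)(\delta+|\bar y-\mathcal M\bar y|),$$
hence $\int_Q|\zeta-\zeta^0|_1\le C\delta$. By (ii), there is a control $w'\in W^n$, constant in $t$ on the double intervals, whose components are within $\kappa_n$ of those of $-\operatorname{sign}\zeta^0$. By (3.1),
$$\int_Q\zeta\cdot\bar w\le\int_Q\zeta\cdot w'\le-\int_Q|\zeta|_1+2\int_Q|\zeta-\zeta^0|_1+\kappa_n\int_Q|\zeta|_1 .$$
As $\int_Q|\zeta|_1$ is bounded, the estimate follows. $\square$

## 4. Lower bounds for arbitrary control sets

We write $w=(p,u)$, with $p$ scalar, and consider problems of the form
$$y_t-\Delta y=1+p,\qquad y^0=0,\qquad G(w)=\int_Q[y^2+\ell(x,p,u)]\,dxdt. \tag{4.1}$$
For $p=-1$ the discrete state and adjoint vanish, so the bounds below hold for every $V^n$ and $\Delta t^n$. We drop the index $n$ from $S^n$ and $h_n$ when it is fixed.

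**Lemma 4.1.** *Let $u^*\in S^{m-1}$. Suppose that $\ell(x,p,u)=\chi(1+p)F(x,u)$ whenever $|u-u^*(x)|$ is less than some positive number, where $\chi,F$ are smooth, $\chi(0)=0$ and $\chi'(0)=1$. Suppose also that*
$$F(x,u^*(x))=\sigma+\rho(x),$$
*where $\sigma>0$ is a constant and $\rho$ is orthogonal to $X$ in $L^2(\Omega)$. Then the time independent control $w^*=(-1,u^*)$ is a local minimizer of $G^n$ on $W^n$, and*
$$\Theta^n(w^*)\ge\|\rho\|_{L^1}-2\sigma .$$

*Proof.* We have $G^n(w^*)=0$. Let $w=(p,u)\in W^n$ be close to $w^*$ in $L^\infty(Q)$. For each $j$, the function $q=1+\bar p_j$ is nonnegative and belongs to $X$. Since $|\chi(q)-q|\le Cq^2$, and $F$ is bounded and Lipschitz on the relevant compact set,
$$\int_\Omega\chi(q)F(x,\bar u_j)\ge\int_\Omega q(\sigma+\rho)-C\|w-w^*\|_\infty\int_\Omega q=\big(\sigma-C\|w-w^*\|_\infty\big)\int_\Omega q .$$
Hence $G^n(w)\ge0$ near $w^*$. At $w^*$ we have $\zeta=(\sigma+\rho,0)$, and $\int_\Omega\rho=0$ because $1\in X$. Therefore
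$$\Theta^n(w^*)=\int_\Omega\big(|\sigma+\rho|-\sigma-\rho\big)\ge\|\rho\|_{L^1}-2\sigma.\qquad\square$$

The next lemma is a known consequence of Borsuk's theorem, which states that a continuous odd map from the unit sphere of $\mathbb R^{N+1}$ to $\mathbb R^N$ has a zero. We include a proof based on the parametrization of [7].

**Lemma 4.2.** *If $M>N$, every continuous odd map $\Psi:[-1,1]^M\to\mathbb R^N$ has a zero with at least $M-N$ coordinates equal to $\pm1$.*

*Proof.* Given a unit vector $\xi\in\mathbb R^{N+1}$, cut $[0,M]$ into consecutive intervals of lengths $M\xi_j^2$, and consider the step function equal to $\operatorname{sign}\xi_j$ on the $j$-th interval. Let $\alpha_i(\xi)$ be its integral over $(i-1,i)$. The map $\xi\mapsto\alpha(\xi)$ is continuous and odd. There are at most $N$ cut points, so at most $N$ of the $\alpha_i(\xi)$ differ from $\pm1$. Apply Borsuk's theorem to $\Psi\circ\alpha$. $\square$

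In any dimension, $b$ denotes a fixed $C^\infty$ function with $0\le b\le1$, $b(\xi)=1$ for $|\xi|\le1/2$, and $b(\xi)=0$ for $|\xi|\ge1$. We identify $\mathbb C$ with $\mathbb R^2$.

The idea of the first theorem is that accurate discrete controls of frequency $\omega$ stretch distances of order $h$ in $\Omega$ to distances of order $\omega h$ in $U$. A Lipschitz function of these controls can then oscillate with amplitude $\omega h$ on a scale too fine for $X$.

**Theorem 4.1.** *For every integer $k\ge1$ there is a constant $c=c(d,k)>0$ with the following property. Let $(S^n)$ be spatial sets and $(\omega_n)$ numbers such that*
$$1\le\omega_n\le h_n^{-k/(k+1)},\qquad\sum_n\omega_nh_n\le1,\qquad E(S^n,\omega_n)\le c\,\omega_nh_n .$$
*Then there is a regular problem with $2kd+2$ controls that has, for every $n$, a discrete local minimizer $w^n$ with*
$$\Theta^n(w^n)\ge c\,\omega_nh_n .$$

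If $h_n$ decreases geometrically, the second assumption follows from the first after omitting finitely many terms.

*Proof.* We first fix $n$. Set $\lambda=\omega^{1/k}$, so that $\omega h\le1/\lambda$, and define
$$\varphi(x)=\big(\tfrac12e^{\mathrm i\lambda^jx_l}\big)_{1\le j\le k,\ 1\le l\le d}\in\mathbb R^{2kd},\qquad\Gamma(x)=(x,\varphi(x)).$$
The real components of $\varphi$ belong to $B_\omega$, and $\Gamma$ has Lipschitz constant at most $(k+1)\omega$. We claim that
$$|\Gamma(x)-\Gamma(x')|\ge\frac1\pi\min\Big(\omega|x-x'|_\infty,\frac1\lambda\Big). \tag{4.2}$$
Let $a=|x-x'|_\infty$. The left-hand side is at least $a$, which proves (4.2) if $a\ge1/\lambda$. It is also at least $\sin(\lambda^ja/2)\ge\lambda^ja/\pi$ for every $j\in\{1,\dots,k\}$ with $\lambda^ja\le1$. If $a<1/\lambda$, take the largest such $j$. Then either $j=k$ or $\lambda^ja>1/\lambda$, and (4.2) follows in both cases.

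Let $P=\lceil2/h\rceil\le3/h$. Divide $\Omega$ into $M=P^d\ge2N$ equal cubes with centers $x_i$, and set
$$\delta=\frac{\omega}{2\pi P},\qquad\text{so that}\qquad\frac{\omega h}{6\pi}\le\delta\le\frac{\omega h}{4\pi}.$$
Since $\omega/P\le1/\lambda$, (4.2) shows that the points $\Gamma(x_i)$ are at mutual distances at least $2\delta$. Hence at most one of the functions
$$b_i(x,u)=b\big(((x,u)-\Gamma(x_i))/\delta\big),\qquad i=1,\dots,M,$$
is nonzero at any point.

If $c\sqrt{2kd}\le1/(24\pi)$, there is $u^*\in S^{2kd}$ with $|u^*-\varphi|\le\delta/4$ a.e. Let $D_i$ be the ball of center $x_i$ and radius $1/(8\pi(k+1)P)$. These balls are disjoint, lie in $\Omega$, and have measure $c_1/M$, with $c_1=c_1(d,k)$. On $D_i$ we have $|\Gamma(x)-\Gamma(x_i)|\le\delta/4$, hence $b_i(x,u^*(x))=1$ a.e. For $\alpha\in[-1,1]^M$, set
$$\rho_\alpha(x)=\delta\sum_i\alpha_ib_i(x,u^*(x)).$$
Apply Lemma 4.2 to the inner products of $\rho_\alpha$ with a basis of $X$. We obtain $\alpha$ such that $\rho_\alpha\perp X$ and $|\rho_\alpha|=\delta$ on at least $M/2$ of the balls $D_i$. Thus $\|\rho_\alpha\|_{L^1}\ge c_1\delta/2$. Restoring the index $n$, define
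$$F_n(x,u)=\frac{c_1\delta_n}8+\delta_n\sum_i\alpha_ib_i(x,u),\qquad\chi_n(q)=\delta_n\sin(q/\delta_n).$$

We now combine these functions into one problem, using an additional scalar control $v$. Since $\sum_n2\delta_n\le1$, we can choose disjoint intervals $(v_n-\delta_n,v_n+\delta_n)\subset[-1,1]$. Set
$$\ell(x,p,u,v)=\sum_n\chi_n(1+p)\,F_n(x,u)\,b\big((v-v_n)/\delta_n\big).$$
For $j=0,1,2$, the derivatives of order $j$ of the $n$-th term are bounded by $C(d,k)\delta_n^{2-j}$, and they vanish unless $v$ lies in the $n$-th interval. The partial sums therefore converge in $C^1$ and have uniformly bounded second derivatives. So $\ell$ has a Lipschitz gradient, and (4.1) is regular.

The constant $v_n$ belongs to $S^n$, and $\ell=\chi_nF_n$ for $|v-v_n|<\delta_n/2$. By Lemma 4.1, the control $w^n=(-1,u^*_n,v_n)$ is a local minimizer and
$$\Theta^n(w^n)\ge\frac{c_1\delta_n}4\ge\frac{c_1}{24\pi}\,\omega_nh_n.\qquad\square$$

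When $\omega$ is proportional to $1/h$, a fixed function $F$ can no longer contain the required $2N$ coefficients. We shall let further controls carry them.

**Theorem 4.2.** *There are constants $c,C>0$, depending only on $d$ and $s$, such that for every $\varepsilon\in(0,1]$ there is a regular problem, with $C^\infty$ data and at most $C\varepsilon^{-d}$ controls, having the following property. For every spatial set $S$ with*
$$h\le c\varepsilon,\qquad E(S,\varepsilon/h)\le c\varepsilon,$$
*the discrete problem has a local minimizer $w^*$ with $\Theta^n(w^*)\ge c$.*

*Proof.* Choose $C_0=C_0(d,s)\ge2\pi$ such that the function $b$ on $\mathbb R^d$ satisfies $\|\partial^\gamma b\|_\infty\le(C_0/2)^{|\gamma|}$ for $|\gamma|\le s$. Let $K=\lceil4C_0/\varepsilon\rceil\le5C_0/\varepsilon$. For $\tau\in\{0,\dots,K-1\}^d$, set
$$\varphi_\tau=\big(\tfrac12e^{2\pi\mathrm i(\tau_l+1/2)/K}\big)_{1\le l\le d}\in\mathbb R^{2d}.$$
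These points are at mutual distances at least $\sin(\pi/K)\ge2/K$. Let $c_2$ be the measure of a ball of radius $1/(4\pi)$ in $\mathbb R^d$. The problem is (4.1), with the $1+2d+K^d$ controls $p$, $u\in[-1,1]^{2d}$, $(a_\tau)$, and with
$$\ell=(1+p)\Big[\frac{c_2}{32}+\sum_\tau a_\tau\,b\big(K(u-\varphi_\tau)\big)\Big].$$
It does not depend on $S$.

Let $c=\min\{1/(20C_0\sqrt{2d}),\,c_2/16\}$, let $S$ satisfy the assumptions, and set $L=\lceil2/(Kh)\rceil$. Then
$$C_0L\le\frac{2C_0}{Kh}+C_0\le\frac\varepsilon h,\qquad\text{hence}\qquad E(S,C_0L)\le c\varepsilon\le\frac1{4K\sqrt{2d}}. \tag{4.3}$$
Divide $\Omega$ into $M=(KL)^d\ge2N$ equal cubes. Their centers $x_{\nu\tau}$, where $\nu\in\{0,\dots,L-1\}^d$, have the coordinates $(\nu_l+(\tau_l+1/2)/K)/L$. Let $D_{\nu\tau}$ be the ball of center $x_{\nu\tau}$ and radius $1/(4\pi KL)$, whose measure is $c_2/M$.

The map $\varphi(x)=(\frac12e^{2\pi\mathrm iLx_l})_{l}$ has its real components in $B_{C_0L}$, has Lipschitz constant $\pi L$, and satisfies $\varphi(x_{\nu\tau})=\varphi_\tau$. By (4.3), there is $u^*\in S^{2d}$ with $|u^*-\varphi|\le1/(4K)$ a.e. Hence $|u^*-\varphi_\tau|\le1/(2K)$ a.e. on $D_{\nu\tau}$, and there
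$$b\big(K(u^*-\varphi_\tau)\big)=1,\qquad b\big(K(u^*-\varphi_{\tau'})\big)=0\quad\text{for }\tau'\ne\tau. \tag{4.4}$$

For $\alpha=(\alpha_{\nu\tau})\in[-1,1]^M$, define
$$A_\tau(\alpha)(x)=\frac12\sum_\nu\alpha_{\nu\tau}\,b\big(2L(x-x_{\nu\tau})\big).$$
For fixed $\tau$, the terms of this sum vanish outside disjoint open balls. So $A_\tau(\alpha)\in B_{C_0L}$, and $A_\tau(\alpha)=\alpha_{\nu\tau}/2$ on $D_{\nu\tau}$.

We need approximations of $A_\tau(\alpha)$ in $S$ that are continuous and odd in $\alpha$. For each vertex $e\in\{-1,1\}^M$, choose by (4.3) a function $a_\tau^e\in S$ with $\|a_\tau^e-A_\tau(e)\|_\infty\le1/4$. Since $S=-S$, we can arrange that $a_\tau^{-e}=-a_\tau^e$. Set
$$a_\tau^*(\alpha)=\sum_e\Big(\prod_{i=1}^M\frac{1+e_i\alpha_i}2\Big)a_\tau^e .$$
The weights are nonnegative, have sum one, and represent $\alpha$ as a convex combination of the vertices. As $S$ is convex and $A_\tau$ is linear,
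$$a^*_\tau(\alpha)\in S,\qquad\|a^*_\tau(\alpha)-A_\tau(\alpha)\|_\infty\le\tfrac14. \tag{4.5}$$
Moreover $a_\tau^*$ is continuous and odd in $\alpha$, and so is
$$\rho_\alpha=\sum_\tau a_\tau^*(\alpha)\,b\big(K(u^*-\varphi_\tau)\big).$$
By Lemma 4.2, there is $\alpha$ with $\rho_\alpha\perp X$ and with at least $M/2$ coordinates equal to $\pm1$. By (4.4) and (4.5), $|\rho_\alpha|\ge1/4$ on the corresponding balls, hence $\|\rho_\alpha\|_{L^1}\ge c_2/8$. By Lemma 4.1, $w^*=(-1,u^*,a^*(\alpha))$ is a local minimizer with $\Theta^n(w^*)\ge c_2/16\ge c$. $\square$

**Corollary 4.1.** *(Order barrier) With $c$ as in Theorem 4.2, every consistent sequence of spatial sets satisfies*
$$\liminf_{n\to\infty}E(S^n,\varepsilon/h_n)\ge c\varepsilon\qquad\forall\varepsilon\in(0,1].$$
*In particular, if $E(S^n,\omega)\le A(\omega h_n)^\beta$ for all $n$ and $1\le\omega\le\omega_n$, with constants $A$ and $\beta>1$, then consistency requires $\omega_nh_n\to0$.*

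*Proof.* If the inequality fails for some $\varepsilon$, Theorem 4.2 gives, along a subsequence, local minimizers of one problem with $\Theta^n\ge c$. By Lemmas 3.2 and 2.1, none of their relaxed accumulation points is weakly extremal. If $\limsup\omega_nh_n>0$ in the second statement, the inequality fails for every $\varepsilon\le1$ that is smaller than this number and satisfies $A\varepsilon^\beta<c\varepsilon$. $\square$

## 5. Lower bounds for linear control spaces

We suppose here that $X$ is a finite dimensional subspace of $L^\infty(\Omega)$ containing the constants, and that only the box constraint is imposed:
$$S=\{v\in X:\ \|v\|_\infty\le1\}. \tag{5.1}$$
With $\|\varphi\|_{C^s}=\max_{|\gamma|\le s}\|\partial^\gamma\varphi\|_\infty$ and distances taken in $L^\infty$, define
$$e_s(X)=\sup\{\operatorname{dist}(\varphi,X):\ \|\varphi\|_{C^s}\le1\}.$$
A best approximation in $X$ of a function $\varphi\in B_\omega$ has norm at most $2\|\varphi\|_\infty\le1$, so it belongs to $S$. Therefore
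$$E(S,\omega)\le\tfrac12\omega^se_s(X),\qquad\omega\ge1. \tag{5.2}$$

**Corollary 5.1.** *If a sequence of sets of the form (5.1) is consistent, then $e_s(X^n)/h_n^s\to\infty$, and there is a function $\varphi\in C^s(\bar\Omega)$ for which $\operatorname{dist}(\varphi,X^n)/h_n^s$ is unbounded.*

*Proof.* By (5.2) and Corollary 4.1, $\liminf e_s(X^n)/h_n^s\ge2c\varepsilon^{1-s}$ for every $\varepsilon\in(0,1]$. The second statement follows from the uniform boundedness principle, applied to the seminorms $h_n^{-s}\operatorname{dist}(\cdot,X^n)$. $\square$

Let $\Pi$ be the $L^2$-projection onto $X$. When $\Pi$ is stable in $L^\infty$, one explicit problem with three controls covers all frequencies. It is (4.1) with
$$\ell=(1+p)(v-u^2),\qquad(p,u,v)\in[-1,1]^3. \tag{5.3}$$

**Theorem 5.1.** *Let $S$ be given by (5.1), and suppose that $\|\Pi\phi\|_\infty\le\Lambda\|\phi\|_\infty$ for all $\phi\in L^\infty(\Omega)$. Then the discrete problem for (5.3) has a local minimizer $w^*$ such that*
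$$256\Lambda^2\,\Theta^n(w^*)+8E(S,\omega)\ge\frac{\omega h}{16\pi}\qquad\text{for all }\omega\in[2\pi,2\pi/h].$$

*Proof.* Let
$$\mu=\max_{u\in S}\|u^2-\Pi(u^2)\|_{L^1}.$$
We first find a local minimizer with
$$\Theta^n(w^*)\ge\frac\mu{4\Lambda}. \tag{5.4}$$
If $\mu=0$, take $w^*=(-1,0,1/2)$, which is a local minimizer by Lemma 4.1. Otherwise, let $u$ attain the maximum and set
$$u^*=\frac u{\sqrt{2\Lambda}},\qquad\rho=\Pi(u^{*2})-u^{*2},\qquad\sigma=\tfrac14\|\rho\|_{L^1},\qquad v^*=\Pi(u^{*2})+\sigma .$$
Since $\Lambda\ge1$, we have $|\Pi(u^{*2})|\le1/2$ and $\sigma\le1/4$, so $u^*,v^*\in S$. Also $\|\rho\|_{L^1}=\mu/(2\Lambda)$. Lemma 4.1 gives (5.4) for $w^*=(-1,u^*,v^*)$.

We next estimate $\mu$ from below. Extend $\Pi$ to complex functions and define, for $a\in L^\infty(\Omega;\mathbb C)$, the seminorm
$$\eta(a)=\sup\Big\{\Big|\int_\Omega[a\,\Pi\phi-\Pi(a\phi)]\,\psi\Big|:\ \phi,\psi\text{ complex},\ \|\phi\|_\infty,\|\psi\|_\infty\le1\Big\}.$$
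Since $\Pi$ is a contraction in $L^2$, we have $\eta(a)\le2\|a\|_\infty$. The operator identity $aa'\Pi-\Pi aa'=a(a'\Pi-\Pi a')+(a\Pi-\Pi a)a'$ shows that
$$\eta(aa')\le\eta(a)+\eta(a')\qquad\text{if }|a|=|a'|=1. \tag{5.5}$$

For $a,a'\in S$, writing $aa'=(\frac{a+a'}2)^2-(\frac{a-a'}2)^2$ gives $\|(1-\Pi)(aa')\|_{L^1}\le2\mu$. By the symmetry of $\Pi$,
$$\int_\Omega[a\,\Pi\phi-\Pi(a\phi)]\,\psi=\int_\Omega\psi\,(1-\Pi)(a\,\Pi\phi)-\int_\Omega\phi\,(1-\Pi)(a\,\Pi\psi).$$
If $\phi,\psi$ are real and bounded by one, then $\Pi\phi,\Pi\psi\in\Lambda S$, so for $a\in S$ the right-hand side is at most $4\Lambda\mu$ in absolute value. Separating real and imaginary parts, we obtain $\eta(a)\le16\Lambda\mu$ for $a\in S$.

Let $J=\lfloor\omega/2\pi\rfloor$, so that $\omega/4\pi\le J\le1/h$, and let $a_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$ for $\xi\in\mathbb Z^d$. If $|\xi|_\infty\le J$, the real and imaginary parts of $a_\xi/2$ belong to $B_\omega$. Approximating them in $S$, we find
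$$\eta(a_\xi)\le\eta_0:=64\Lambda\mu+8E(S,\omega).$$
Let $K=\lceil1/(Jh)\rceil\le2/(Jh)$. Every $\xi$ with $|\xi|_\infty\le KJ$ is a sum of $K$ integer vectors of maximum norm at most $J$, so $\eta(a_\xi)\le K\eta_0$ by (5.5).

There are $(2KJ+1)^d\ge2N$ such vectors $\xi$. On the other hand, $\sum_\xi\|\Pi a_\xi\|^2\le N$, by Bessel's inequality applied to each element of an orthonormal basis of $X$. Hence $\|\Pi a_\xi\|^2\le1/2$ for one of them. Taking $\phi=1$ and $\psi=\overline{a_\xi}$, we get
$$\tfrac12\le1-\|\Pi a_\xi\|^2\le\eta(a_\xi)\le K\eta_0 .$$
Thus $\eta_0\ge Jh/4\ge\omega h/(16\pi)$, and we conclude with (5.4). $\square$

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose that all discrete local minimizers for (5.3) have residual at most $\kappa$, where $h\le\kappa\le2^{-12}\Lambda^{-2}$. Then, with $c=c(s,\Lambda)>0$,*
$$e_s(X)\ge c\,h^s\kappa^{1-s}.$$

*Proof.* The number $\omega=2^{13}\pi\Lambda^2\kappa/h$ belongs to $[2\pi,2\pi/h]$. Theorem 5.1 gives $E(S,\omega)\ge32\Lambda^2\kappa$, and we apply (5.2). $\square$

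## 6. Examples

In these examples we suppose that $\Delta t^n\le Ch_n$.

a) *Piecewise linear controls with constrained slopes.* Take regular quasi-uniform triangulations and numbers $\omega_n\ge1$. Let $S^n$ consist of the discontinuous piecewise linear functions with
$$|v|\le1,\qquad|\nabla v|\le\sqrt d\,\omega_n\quad\text{on each simplex}.$$
For constant $\omega_n$ this is the discretization of [2], with the slope constraint imposed on each component. The mesh size is comparable to $h_n$.

For $\omega\le\omega_n$, the simplexwise Taylor polynomials of degree one of a function in $B_\omega$ satisfy the slope constraint and have error at most $C(\omega h_n)^2$. If this number is at most $1/2$, they also satisfy the box constraint. Otherwise $v=0$ gives the same bound. Hence
$$E(S^n,\omega)\le C(\omega h_n)^2,\qquad1\le\omega\le\omega_n. \tag{6.1}$$
Theorem 3.1 applies with $\kappa_n=C\omega_nh_n$. For every regular problem, all discrete extremals therefore satisfy
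$$\Theta^n(w^n)\le C\omega_nh_n. \tag{6.2}$$

These sets are thus consistent whenever $\omega_nh_n\to0$. By Corollary 4.1, no sequence of spatial sets satisfying (6.1) is consistent otherwise. Moreover, if $\omega_n\le h_n^{-k/(k+1)}$ for some $k$ and $h_n$ decreases geometrically, then Theorem 4.1 applies, for large $n$, to every sequence of spatial sets satisfying (6.1). So no such sequence has a better order than (6.2) on all regular problems.

b) *Linear spaces attaining the bound of Corollary 5.2.* Let $P\ge q\ge q_0$ be powers of two, with $q_0=q_0(d,s)$ large, and let $h=1/P$. Divide $\Omega$ into fine cubes of side $h$ and into coarse cubes $D$ of side $qh$. Let $X_0$ be the space of functions constant on the fine cubes, with $L^2$-projection $\Pi_0$. Let $\mathcal P$ be the space of functions that are polynomials of degree less than $s$ on each coarse cube. By scaling and equivalence of norms, every $\psi\in\mathcal P$ satisfies
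$$\|\psi-\Pi_0\psi\|_{L^\infty(D)}\le\frac Cq\|\psi\|_{L^\infty(D)},\qquad\|\psi\|^2_{L^\infty(D)}\le\frac C{|D|}\int_D\psi^2 .$$
For large $q_0$, the first inequality allows us to replace $\psi$ by $\Pi_0\psi$ in the last integral. In particular, $\Pi_0$ is injective on $\mathcal P$.

For $v\in X_0$, let $Yv\in\mathcal P$ be the function such that $\Pi_0Yv$ is the $L^2$-projection of $v$ onto $\Pi_0\mathcal P$. This projection acts separately on each $D$, so
$$\|Yv\|^2_{L^\infty(D)}\le\frac C{|D|}\int_D(\Pi_0Yv)^2=\frac C{|D|}\int_Dv\,\Pi_0Yv\le\frac C{|D|}\|v\|_{L^1(D)}\|Yv\|_{L^\infty(D)} .$$
It follows that $Z=(1-\Pi_0)Y$, which maps $X_0$ into $X_0^\perp$, has norm at most $C_1/q$ in both $L^\infty$ and $L^1$. We take $q_0\ge2C_1$ and define
$$X=\{v+Zv:\ v\in X_0\}.$$
Since $\Pi_0(v+Zv)=v$, this space has dimension $h^{-d}$. It contains $\mathcal P$, because $Y\Pi_0\psi=\psi$ for $\psi\in\mathcal P$.

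Let $\|\varphi\|_{C^s}\le1$, and let $\rho$ be the remainder of its Taylor expansions of degree $s-1$ on the coarse cubes. On each of them, $|\rho|\le C(qh)^s$ and $|\nabla\rho|\le C(qh)^{s-1}$. Since
$$\varphi-(1+Z)\Pi_0\varphi=(\rho-\Pi_0\rho)-Z\Pi_0\rho,$$
we obtain
$$e_s(X)\le Ch^sq^{s-1}.$$

The $L^2$-projection $v+Zv$ of a function $\phi$ onto $X$ is determined by $v+Z^*Zv=\Pi_0\phi+Z^*\phi$. By duality, $Z^*$ has norm at most $1/2$ in $L^\infty$. Hence $\|v\|_\infty\le2\|\phi\|_\infty$, and we may take $\Lambda=3$ in Theorem 5.1.

Finally, let $S$ be given by (5.1). If $v+Zv\in S$, then $\|v\|_\infty\le1$ and $\|Zv\|_\infty\le C_1/q$. Conversely, if $v\in X_0$ and $\|v\|_\infty\le1$, then $(v+Zv)/(1+C_1/q)$ belongs to $S$ and is within $2C_1/q$ of $v$. Since $h\le1/q$, Theorem 3.1 gives $\Theta^n\le C/q$ for all discrete extremals of any regular problem.

With $\kappa$ of order $1/q$, these spaces attain the bound of Corollary 5.2, up to constants, in its whole range. Letting $q\to\infty$ slowly, we obtain consistent linear spaces for which the divergence in Corollary 5.1 is as slow as desired.

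c) *The usual linear spaces.* Continuous or discontinuous finite elements of any fixed degree at least one on regular quasi-uniform meshes, as well as global polynomials, satisfy $e_2(X^n)\le Ch_n^2$. By Corollary 5.1, none of them is consistent when only the box constraint is imposed. In particular, the constraint on the spatial slopes, which is described as optional in [2], cannot be omitted in [2, Theorem 4.2(ii)]. The proof given there tests (3.1) with a nonlinear function of the discrete control, and it is the slope constraint that keeps this function close to a discrete control.
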